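# Well-posedness of tame inverse scale space flows and uniform convergence of Bregman Itoh–Abe methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-dimensional inverse scale space flow for objectives $V(x)=F(Ax)$. Here $A$ is any matrix, and $F$ is smooth with positive definite Hessian and compact sublevel sets. For non-quadratic $F$, the usual contraction argument is unavailable. We prove that the flow nevertheless determines the subgradient and $Ax$ uniquely whenever $F$ is analytic and the Bregman function is tame, for instance semialgebraic. No strong convexity is needed, so this covers total variation and the nuclear norm with Poisson data terms. The proof also gives uniqueness of gradient flows of tame convex functions for analytic Minkowski norms. For separable $\mu$-convex Bregman functions and time steps at most $\tau=O(\mu)$, we show that the Bregman Itoh–Abe subgradients stay within $C\tau$ of the flow for all time, with $C$ independent of the Bregman function. Without separability, uniform stability fails. For $A=I$ in dimension at least three and $V$ with a non-ellipsoidal level set, the worst amplification of perturbations up to time $T$ is $\exp(\Theta((T/\mu)^{1/3}))$.

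**Keywords.** Inverse scale space, Bregman iteration, discrete gradient methods, doubly nonlinear evolution, o-minimal geometry

**AMS subject classifications.** 34A60, 49J52, 65K10, 65L70

## 1 Introduction

The subject of this paper is the inverse scale space (ISS) flow

$$\dot p(t)=-\nabla V(x(t)),\qquad p(t)\in\partial J(x(t)),\qquad V(x)=F(Ax), \tag{1.1}$$

with a convex Bregman function $J$, a matrix $A\in\mathbb R^{m\times n}$ and a data term $F$.

Benning, Riis and Schönlieb [3] discretised this flow with the Itoh–Abe discrete gradient. For separable, strongly convex $J$, they proved dissipation and, for an amended scheme, stationarity of accumulation points. In regularisation, however, the flow is stopped early, so the object of interest is its whole path. This raises two questions. Does (1.1) determine a path? Do the iterates follow it?

For quadratic $F$, monotonicity of $\partial J$ makes the dual flow contractive. For other data terms, the metric in which monotonicity acts moves with the solution. If $J$ is $\mu$-convex, Grönwall's inequality still applies, at the cost of a factor $e^{CT/\mu}$. For total variation, group sparsity and the nuclear norm, $\mu=0$ and it gives nothing.

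We answer the first question for tame $J$ and the second for separable $J$. In both cases the key is to show that the moving metric has bounded variation.

### 1.1 Related literature

Burger et al. introduced the nonlinear ISS flow [6] and analysed its well-posedness for quadratic data terms [5]. For $J=\|\cdot\|_1$, Burger et al. [7] showed that the path is piecewise constant, and Huang and Yao [14] treated general losses. Brune et al. [4] used Bregman iterations for Poisson data with total variation.

The dual form of (1.1) is a doubly nonlinear equation, for which existence theory goes back to Colli and Visintin [8]. It includes gradient flows of convex functions in normed spaces, whose uniqueness was raised as a question by Ambrosio, Gigli and Savaré [1]. Ohta and Sturm [20] proved that these flows need not be contractive. Ohta [19] records the lack of both a uniqueness result and a quantitative substitute for contraction. Vansover-Hager et al. [22] recently found exponential sensitivity for mirror descent, using convex objectives chosen according to the time horizon. In Section 6 the objective is fixed and locally strongly convex, and the growth law is different.

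Several of our arguments have precedents. Proving uniqueness by first constructing a series solution is familiar from contact mechanics, see Ballard [2], and from linear complementarity systems [13]. Grigoriev and Singer [11] showed that the exponents of series solutions of algebraic differential equations cannot accumulate. Lemma 4.3 is an analogue for monotone inclusions. Lemma 5.1 is a nonlinear relative of the theorem of Güntürk and Thao [12] on lengths of products of projections. Lemma 5.2 follows ideas of Meshulam [16] and of Dupuis and Ishii [10].

### 1.2 Structure and contributions

Section 2 collects preliminaries. Section 3 proves a weak–strong uniqueness principle and recalls the discrete schemes. Section 4 contains the main result, Theorem 4.5, which gives uniqueness and the local structure of the flow for analytic $F$ and tame $J$. Section 5 proves the uniform-in-time error bound for the Bregman Itoh–Abe method. Section 6 determines the sensitivity of the flow for general strongly convex $J$, and Section 7 concludes.

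### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $a_i$ for the columns of $A$, and $\operatorname{Var}$ for total variation in time. The fibre of $S\subset\mathbb R\times\mathbb R^N$ over $t$ is $S_t$. The prefix $\delta$ denotes the difference of two curves. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries for convex and tame analysis

### 2.1 Convex analysis

A function $J$ is *$\mu$-convex* if $J-\frac\mu2\|\cdot\|^2$ is convex. For $\mu>0$, the gradient of its conjugate $J^*$ is then $1/\mu$-Lipschitz. We call $J$ *separable* if $J(x)=\sum_i j_i(x_i)$. The $j_i$ may take the value $+\infty$, so box constraints are allowed. The following holds throughout.

**Assumption 2.1.**

a) $F$ is $C^\infty$ on an open convex set $\Omega\subset\mathbb R^m$, with positive definite Hessian and compact sublevel sets. We set $F=+\infty$ outside $\Omega$.

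b) $J$ is proper, lower semicontinuous and convex.

c) Initial values satisfy $p^0\in\partial J(x^0)$ and $Ax^0\in K:=\{F\le E_0\}$, for a fixed level $E_0$.

We fix $\lambda>0$ with $\nabla^2F\succeq\lambda I$ on $K$.

### 2.2 Tame geometry

A set or function is *tame* if it is definable in the o-minimal structure generated by restricted analytic functions and real powers. Semialgebraic functions are tame, and conjugates and subdifferentials of tame functions are tame. We use the following facts [9, 17].

- Tame sets admit analytic cell decompositions and tame selections. A tame function on an open set is analytic on a tame dense open subset.
- If $S$ is tame and nonempty, then $\dim(\overline S\setminus S)<\dim S$.
- A nonzero tame germ at $0^+$ has the form $t^{r_0}\Psi(t^{r_1},\dots,t^{r_k})$, with $\Psi$ analytic, $\Psi(0)\ne0$ and $r_1,\dots,r_k>0$.

We call $r_0$ the *order* of the germ, and give the zero germ order $+\infty$. The expansion of a tame germ has finitely many exponents below any given number, and it may be differentiated termwise. In particular, bounded tame germs have bounded variation.

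A *piece of dimension $e$* is a tame set which, after a permutation of the coordinates of $\mathbb R^N$, has the form $\{(t,\zeta,\varphi(t,\zeta)):(t,\zeta)\in\mathcal D\}$. Here $\mathcal D\subset(0,1)\times\mathbb R^e$ is open, $\varphi$ is analytic, and

$$\|\partial_\zeta\varphi\|\le C,\qquad \|\partial_\zeta^2\varphi(t,\zeta)\|\le \frac{C}{\operatorname{dist}(\zeta,\mathbb R^e\setminus\mathcal D_t)}. \tag{2.1}$$

The next lemma is a fibrewise form of a decomposition of Kurdyka and Pawłucki [15], and the proof follows their method.

**Lemma 2.2 (Regular pieces).** *Let $S\subset(0,1)\times\mathbb R^N$ be bounded and tame, with fibres of dimension at most $d$. Over some interval $(0,t_0)$, $S$ is a finite union of pieces of dimension at most $d$.*

*Proof.* By induction, we may discard tame subsets whose fibres have dimension less than $d$ for small $t$. Decompose $S$ into cells on each of which one Plücker coordinate of the tangent space to the fibre is largest in modulus. Projection onto $t$ and the corresponding $d$ coordinates is a local diffeomorphism, and its local inverses have bounded $\zeta$-derivatives. A further cell decomposition gives graphs over open sets satisfying the first bound.

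Subdivide until, on each open set, one entry $\psi=\partial_i\partial_j\varphi_k$ of $\partial^2_\zeta\varphi$ is largest in modulus and both $\psi$ and $\partial_i\psi$ have constant sign. Then $|\psi|$ is nondecreasing in one of the two directions of the $i$th axis. Integrating in that direction gives $|\psi|\operatorname{dist}(\zeta,\mathbb R^d\setminus\mathcal D_t)\le2\sup|\partial_j\varphi_k|$. ∎

## 3 The inverse scale space flow and its discretisations

### 3.1 The dual flow

A *solution* of (1.1) consists of a measurable $x$ and the curve $p(t)=p^0-\int_0^t\nabla V(x)$, with $p\in\partial J(x)$ almost everywhere. We require $Ax$ to stay in a compact subset of $\Omega$ on bounded intervals. Put

$$u=Ax,\qquad y(t)=-\int_0^t\nabla F(u),\qquad g(y)=J^*(p^0+A^Ty).$$

Then $p=p^0+A^Ty$, and almost everywhere

$$\dot y=-\nabla F(u),\qquad u\in\partial g(y). \tag{3.1}$$

Solutions of (3.1) are understood in the same sense, and start at points where $\partial g$ meets $K$. Let $U(y)$ be the unique minimiser of $F$ over $\partial g(y)$.

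**Lemma 3.1 (Dissipation).**

*(i) Every solution of (3.1) has $u=U(y)$ almost everywhere. This representative, which we use from now on, is right-continuous, and $E(t)=F(u(t))$ is nonincreasing.*

*(ii) For two solutions indexed by $a,b$, possibly equal, put $D_{ab}=\langle u_a-u_b,y_a-y_b\rangle\ge0$. Then, for $s>0$,*

$$\frac\lambda{2s}\int_t^{t+s}\|u_a(t)-u_b(r)\|^2dr\le E_a(t)-E_b(t+s)+\frac{D_{ab}(t)}s. \tag{3.2}$$

*Proof.* The graph of $\partial g$ is closed, so on a bounded interval $\partial g(y(t))$ meets a fixed compact subset of $\Omega$ for every $t$. Hence $g\circ y$ is locally Lipschitz and $U(y(t))$ is always defined.

Where $y$ and $g\circ y$ are differentiable, $(g\circ y)'=\langle v,\dot y\rangle$ for every $v\in\partial g(y)$. Thus $\langle v-u,\nabla F(u)\rangle=0$ for all such $v$, which gives $u=U(y)$.

Two subgradient inequalities yield

$$g(y_b(t+s))-g(y_b(t))\ge\langle u_a(t),y_b(t+s)-y_b(t)\rangle-D_{ab}(t).$$

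By the chain rule, this reads

$$\int_t^{t+s}\langle u_a(t)-u_b(r),\nabla F(u_b(r))\rangle\,dr\ge-D_{ab}(t). \tag{3.3}$$

For $a=b$, convexity shows that the mean of $E$ over $[t,t+s]$ is at most $E(t)$. Also, $E$ is lower semicontinuous. The set $\{r\ge t:E(r)\le E(t)\}$ is therefore closed, and each of its points is a limit of later points of the set. So it contains all $r\ge t$.

As $r\downarrow t$, every cluster point of $u(r)$ lies in $\partial g(y(t))$ and has $F\le E(t)$, so it equals $u(t)$. This proves (i). Strong convexity of $F$ on $K$ turns (3.3) into (3.2). ∎

**Lemma 3.2 (Weak–strong uniqueness).** *Let $(y_0,u_0)$ solve (3.1) on $[0,T]$, with $u_0$ of bounded variation. Then every solution $(y_1,u_1)$ with $y_1(0)=y_0(0)$ coincides with it.*

*Proof.* By continuation, it suffices to prove agreement on some interval $[0,h]$. Put

$$\Delta_s(t)=\sum_{b=0,1}\big(E_b(t)-E_b(t+s)\big),\qquad\text{so that}\qquad \int_0^h\Delta_s\le s\sum_{b}\big(E_b(0)-E_b(h+s)\big). \tag{3.4}$$

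For each $t$, order the indices so that $E_a(t)\le E_b(t)$, and apply (3.2) to $(a,b)$ and to $(b,b)$. The triangle inequality gives

$$\|\delta u\|^2\le C(\Delta_s+D_{01}/s).$$

Let $G=\nabla^2F(u_0)^{-1}$ and $M=\max_{[0,h]}\|\delta y\|$, and suppose $M>0$. Since $\delta\dot y=-\nabla^2F(u_0)\delta u+O(\|\delta u\|^2)$, we have

$$\langle G\delta y,\delta\dot y\rangle\le-D_{01}+C_1M(\Delta_s+D_{01}/s).$$

Choose $s=C_1M=O(h)$, so that the terms in $D_{01}$ cancel. Integration gives

$$M^2\le CM^2\Big(\operatorname{Var}(G;[0,h])+\sum_b\big(E_b(0)-E_b(h+s)\big)\Big).$$

By right-continuity, the bracket tends to zero with $h$. This is a contradiction for small $h$. ∎

### 3.2 Bregman and Bregman Itoh–Abe methods

The Bregman iteration is

$$p^{k+1}=p^k-\tau\nabla V(x^{k+1})\in\partial J(x^{k+1}). \tag{3.5}$$

It does not increase $V$. For separable $\mu$-convex $J$ with $\mu>0$, the Bregman Itoh–Abe method of [3], in its unamended form, is

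$$p_i^{k+1}=p_i^k-\tau_k\frac{V(x^{k,i})-V(x^{k,i-1})}{x_i^{k+1}-x_i^k}\in\partial j_i(x_i^{k+1}),\qquad i=1,\dots,n. \tag{3.6}$$

Here $x^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_n^k)$, and $0/0$ means $\partial_iV(x^{k,i-1})$.

As a function of $x_i^{k+1}$, the quotient is maximal monotone, with $x_i^k$ in the interior of its domain. Each update therefore exists and is unique. Multiplying (3.6) by the increment gives

$$V(x^{k,i-1})-V(x^{k,i})\ge\frac\mu{\tau_k}|x_i^{k+1}-x_i^k|^2. \tag{3.7}$$

## 4 Well-posedness for tame Bregman functions

In this section $F$ is analytic and $g$ is tame. By Lemma 3.2, our task is to construct one local solution from $y(0)=0$ for which $u$ has bounded variation.

### 4.1 Approximate solutions

Let $u^0=U(0)$ and $v^0=-\nabla F(u^0)$. Fix a closed ball $\mathcal B\subset\Omega$ centred at $u^0$, and define

$$Z=\{(t,y,w):0<t<1,\ \|y\|\le1,\ w=-t\nabla F(u)\text{ for some }u\in\partial g(y)\cap\mathcal B\}.$$

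This set is tame and has compact fibres. On it, $u=(\nabla F)^{-1}(-w/t)$.

For a tame curve $\gamma$, put $\hat\gamma=(\gamma,t\dot\gamma)$. For a tame set $S\subset Z$, let $\operatorname{ord}(\gamma,S)$ be the order of $\operatorname{dist}(\hat\gamma(t),S_t)$. We set it to $-\infty$ if the fibres are empty for small $t$.

**Lemma 4.1 (Raising the order).** *We have $\operatorname{ord}(tv^0,Z)>1$. If $\gamma=tv^0+o(t)$ is tame and $\kappa=\operatorname{ord}(\gamma,Z)\in(1,\infty)$, then there is a vector $c\neq0$ with $\operatorname{ord}(\gamma+ct^\kappa,Z)>\kappa$.*

*Proof.* Let $u_t$ minimise $tF+g^*$ over $\mathcal B$. The minimisers of $g^*$ form the set $\partial g(0)$. Comparison with $u^0$ gives $F(u_t)\le F(u^0)$ and $g^*(u_t)\to\min g^*$, so $u_t\to u^0$. For small $t$, optimality gives $u_t\in\partial g(-t\nabla F(u_t))$. Hence $Z_t$ contains a point $(tv^0,tv^0)+o(t)$, which proves the first claim.

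For the second, take $(\tilde y,-t\nabla F(\tilde u))\in Z_t$ within $O(t^\kappa)$ of $\hat\gamma(t)$. Then $\tilde u\to u^0$. The function

$$tF+\kappa g^*+\langle t\dot\gamma-\kappa\gamma,\cdot\rangle$$

is strongly convex on $\mathcal B$ with modulus proportional to $t$, and it has a subgradient of size $O(t^\kappa)$ at $\tilde u$. Its minimiser $u$ over $\mathcal B$ thus satisfies $u-\tilde u=O(t^{\kappa-1})$, and is interior for small $t$.

Define the tame curve $\eta$ by $\kappa\eta=-t\nabla F(u)-t\dot\gamma$. Then $\eta=O(t^\kappa)$, and optimality of $u$ says that

$$(\gamma+\eta,\ t\dot\gamma+\kappa\eta)\in Z_t.$$

Write $\eta=ct^\kappa+o(t^\kappa)$. Adding $ct^\kappa$ to $\gamma$ adds $(c,\kappa c)t^\kappa$ to $\hat\gamma$, which brings it within $o(t^\kappa)$ of $Z_t$. Finally, $c\ne0$ by the definition of $\kappa$. ∎

Starting from $\gamma_1=tv^0$, we obtain

$$\kappa_j=\operatorname{ord}(\gamma_j,Z),\qquad\gamma_{j+1}=\gamma_j+c_jt^{\kappa_j},\qquad c_j\ne0,\qquad1<\kappa_1<\kappa_2<\cdots.$$

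If some $\kappa_j$ is infinite, then $\gamma_j$ is an exact tame solution and the construction is finished. Until Section 4.3 we assume that this does not happen.

**Lemma 4.2 (A minimal piece).** *There are a piece $S\subset Z$ and tame curves $z_j(t)=(\zeta_j(t),\varphi(t,\zeta_j(t)))\in S_t$ with the following properties.*

*(i) $z_j-\hat\gamma_j=O(t^{\kappa_j})$.*

*(ii) For each tame dense open $\mathcal D'\subset\mathcal D$, there are $j_0$ and $b<\kappa_{j_0}$ such that, for each $j\ge j_0$ and small $t$, the closed ball of radius $t^b$ about $\zeta_j(t)$ lies in $\mathcal D'_t$.*

*Proof.* Call a tame set $S\subset Z$ *close* if $\operatorname{ord}(\gamma_j,S)\ge\kappa_j$ for all $j$. Since $\hat\gamma_k-\hat\gamma_j=O(t^{\kappa_j})$ for $k>j$, the inequality for $k$ implies the one for $j$. So if a finite union is close, one of its members is close.

The set $Z$ is close. Choose a close set whose fibres have the least possible dimension for small $t$. By Lemma 2.2 we may take it to be a piece $S$. Tame selection gives (i).

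Let $R_t$ be $\overline{S_t}$ with the graph over $\mathcal D'_t$ removed. Then $R\subset Z$ has fibres of smaller dimension, so it is not close. Thus there are $j_0$ and $b_0<\kappa_{j_0}$ such that $\operatorname{dist}(z_j(t),R_t)\ge t^{b_0}$ for each $j\ge j_0$ and small $t$.

Take $b\in(b_0,\kappa_{j_0})$. If a segment of length $t^b$ from $\zeta_j(t)$ left $\mathcal D'_t$, then by (2.1) its first exit would give a point of $R_t$ within $Ct^b$ of $z_j(t)$. This is impossible for small $t$. ∎

**Lemma 4.3 (The exponents diverge).** *We have $\kappa_j\to\infty$.*

*Proof.* Suppose that $\kappa_j\uparrow\kappa<\infty$. Apply Lemma 4.2 with $\mathcal D'=\mathcal D$, and choose $l\ge j_0$ with $2\kappa_l-b>\kappa$. Let $\Pi(t)$ be the orthogonal projection onto the normal space of $S_t$ at $z_l(t)$.

For $j\ge l$ we have $z_j-z_l=O(t^{\kappa_l})$. Taylor's formula and (2.1) give $\Pi(z_j-z_l)=O(t^{2\kappa_l-b})$, and so

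$$\Pi(\hat\gamma_j-z_l)=O(t^{\kappa_j}).$$

As $\Pi$ is bounded and tame, $\Pi(t)=\Pi_0+O(t^\alpha)$ for some $\alpha>0$. Fix $k\ge l$ with $\kappa_k+\alpha>\kappa$. For every $j>k$,

$$\Pi(\hat\gamma_k-z_l)=-\sum_{k\le i<j}\Pi_0(c_i,\kappa_ic_i)\,t^{\kappa_i}+O(t^{\kappa_j}).$$

The left side is one fixed tame germ, so it has finitely many exponents below $\kappa$. Therefore $\Pi_0(c_i,\kappa_ic_i)=0$ for large $i$. This means that $(c_i,\kappa_ic_i)$ is a limit of tangent vectors to $S_t$ at $z_l(t)$.

A tangent vector $(y',w')$ has $w'=-t\nabla^2F(u)u'$, where $\langle y',u'\rangle\ge0$ by monotonicity of $\partial g$. Hence $\langle y',\nabla^2F(u)^{-1}w'\rangle\le0$. Letting $t\to0$ gives

$$\kappa_i\langle c_i,\nabla^2F(u^0)^{-1}c_i\rangle\le0,$$

which contradicts $c_i\neq0$. ∎

### 4.2 An exact solution

The series just constructed need not converge. We now show that it is the asymptotic expansion of a solution.

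**Lemma 4.4 (Realisation).** *There is a local solution of (3.1) with $y(0)=0$ and $u$ of bounded variation. It is analytic for small $t>0$ and satisfies $y-\gamma_j=O(t^{\kappa_j})$ for all $j$. For each tame set $Q$, either $(y(t),u(t))\in Q$ for all small $t>0$, or $(y(t),u(t))\notin Q$ for all small $t>0$.*

*Proof. Step 1: tubes.* A *tube of exponent $b$* is a set

$$\{(t,\zeta):0<t<t_0,\ \|\zeta-\zeta_j(t)\|\le t^b\},\qquad\kappa_j>b.$$

We decrease $t_0$ as needed. Near $t=0$, a tube contains every tube of larger exponent and every curve $\zeta_j$ with $j$ large.

By Lemma 4.2, any tame function on $\mathcal D$ is analytic on some tube. Its maximum modulus on the fibres of that tube is finite and tame, hence bounded by a negative power of $t$. The same holds for its derivatives. A tame function with finitely many values is constant on some tube, because tubes are connected.

*Step 2: a vector field.* Regard $y,w,u$ as functions of $(t,\zeta)\in\mathcal D$, and write $y_j,w_j,u_j$ for their values along $\zeta_j$. By Lemma 4.2(i),

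$$\dot y_j-w_j/t=O(t^{\kappa_j-1}). \tag{4.1}$$

Let $L$ be the pseudo-inverse of $\partial_\zeta y$, and put

$$X=L(w/t-\partial_ty),\qquad\varrho=\|\partial_ty+\partial_\zeta y\,X-w/t\|.$$

Since $X$ is a least-squares solution, (4.1) gives $\varrho(t,\zeta_j(t))=O(t^{\kappa_j-1})$.

On some tube, $\varrho$ is either zero everywhere or positive everywhere. In the second case, Step 1 applied to $1/\varrho$ bounds $\varrho$ below by a fixed power of $t$ on a tube. This contradicts Lemma 4.3. So $\varrho=0$ on a tube, and there every integral curve of $\dot\zeta=X(t,\zeta)$ yields a solution of (3.1).

An integral curve passes through each interior point of this tube, so Lemma 3.1 gives $u=U(y)$ there. Thus $(t,y)$ determines $w$, and hence $\zeta$. On a thinner tube, $\partial_\zeta y$ has constant rank. By the constant rank theorem it is injective, with left inverse $L$.

Fix $b\ge1$ so large that all this holds on tubes of exponent $b$, and that $y,u,X,L$ and their first two derivatives are bounded there by $t^{-b}$. Taylor's formula then gives

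$$\|\zeta-\zeta_j\|\le2t^{-b}\|y(t,\zeta)-y_j\|\qquad\text{whenever }\|\zeta-\zeta_j\|\le t^{2b}. \tag{4.2}$$

*Step 3: integral curves stay in the tube.* Fix $j$ with $\kappa:=\kappa_j\ge4b+1$. For small $s>0$, solve $\dot\zeta=X$ forwards from $\zeta(s)=\zeta_j(s)$. Differences $\delta$ now refer to $\zeta_j$.

As long as $\|\delta\zeta\|\le t^{\kappa-b-1}$, we have $\|\delta u\|^2\le t^{\kappa-1}$. By (4.1),

$$\delta\dot y=-\nabla^2F(u_j)\delta u+O(t^{\kappa-1}).$$

The matrix $G=\nabla^2F(u_j)^{-1}$ is bounded and tame, so $\|\dot G\|$ is integrable. Since $\langle\delta u,\delta y\rangle\ge0$,

$$\frac d{dt}\langle G\delta y,\delta y\rangle\le\|\dot G\|\|\delta y\|^2+Ct^{\kappa-1}\|\delta y\|.$$

Grönwall's inequality and (4.2) give

$$\|\delta y\|\le Ct^\kappa,\qquad\|\delta\zeta\|\le Ct^{\kappa-b}, \tag{4.3}$$

with $C$ independent of $s$. This strictly improves the assumed bound up to a time $t_0$ independent of $s$. The integral curve therefore exists on $[s,t_0]$. A subsequential limit as $s\to0$ is an integral curve on $(0,t_0]$ satisfying (4.3). It gives a solution with $y(0)=0$ that is analytic for $t>0$.

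*Step 4: bounded variation.* We have

$$\dot\zeta_j-X(t,\zeta_j)=L(\dot y_j-w_j/t)=O(t^{\kappa-b-1}).$$

Together with (4.3), the chain rule gives $\dot u-\dot u_j=O(t^{\kappa-3b})$. As $u_j$ has bounded variation, so does $u$.

By Lemma 3.2, all admissible choices of $b$ and $j$ give the same solution near $0$. It therefore has the stated expansion and lies in every tube for small $t$. The last claim follows from Step 1, applied to the indicator function of $\{(y,u)\in Q\}$. ∎

### 4.3 Main well-posedness theorem

**Theorem 4.5 (Well-posedness).** *Let Assumption 2.1 hold, with $F$ analytic and $J$ tame.*

*(i) The dual flow (3.1) has exactly one solution on $[0,\infty)$ with $y(0)=0$. Hence all solutions of (1.1) from $p^0$ have the same $p$ and, almost everywhere, the same $Ax$.*

*(ii) A solution of (1.1) exists if $p^0+\operatorname{ran}A^T$ meets the relative interior of $\operatorname{dom}J^*$. This holds if $A$ is injective, and also if $J$ is a seminorm and $p^0=0$.*

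*(iii) For every $t_*\ge0$, the curve $p=p^0+A^Ty$ is analytic on some interval $(t_*,t_*+\varepsilon)$. It has an asymptotic expansion*

$$p(t_*+t)\sim p(t_*)+\sum_{j\ge0}d_jt^{\kappa_j}\qquad(t\downarrow0),$$

*where the sequence $1=\kappa_0<\kappa_1<\cdots$ is finite or tends to infinity. For each tame set $Q$, the curve $(p,u)$ stays inside $Q$ or outside $Q$ on some such interval.*

*Proof.* At any point where $\partial g$ meets $K$, the construction above gives a local solution with the properties in Lemma 4.4. If the construction terminates, these properties hold because the solution is tame. Lemma 3.2 gives local, and hence global, uniqueness.

Since $u$ stays in $K$, a solution on a bounded interval has a limit at its right endpoint, and $\partial g$ meets $K$ there. The solution can thus be continued. This proves (i) and (iii).

Under the condition in (ii), $\partial g(y)=A\,\partial J^*(p^0+A^Ty)$ by [21, Theorem 23.9]. Take for $x(t)$ the element of least norm in $\partial J^*(p(t))$ with $Ax(t)=u(t)$. ∎

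**Example 4.6.** Admissible data terms include least squares, the Poisson term $\sum_i(u_i-b_i\log u_i)$ with $b_i>0$, and the robust term $\sum_i\sqrt{1+(u_i-b_i)^2}$. Admissible Bregman functions include discrete isotropic total variation, total generalised variation, group norms and Schatten norms. Convex semialgebraic constraints may be added. For total variation with injective $A$, part (iii) shows that the edge set of $x(t)$ is constant on an open interval following every time $t_*$.

**Corollary 4.7 (Limit of Bregman iterations).** *Under the assumptions of Theorem 4.5, the linear interpolants of any iterates $p^k$ of (3.5), placed at the times $k\tau$, converge locally uniformly to $p=p^0+A^Ty$ as $\tau\to0$.*

*Proof.* Put $u^k=Ax^k\in K$, $y^0=0$ and $y^{k+1}=y^k-\tau\nabla F(u^{k+1})$. Then $u^k\in\partial g(y^k)$. Along a subsequence, the linear interpolants $y_\tau$ converge uniformly on $[0,T]$ to some $y$. The piecewise constant interpolants $u_\tau$ converge weakly in $L^2$ to some $u$, and $u\in\partial g(y)$ by maximal monotonicity.

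Summing the inequalities $\langle u^{k+1},y^k-y^{k+1}\rangle\le g(y^k)-g(y^{k+1})$ gives

$$\limsup_{\tau\to0}\int_0^T\langle u_\tau,\nabla F(u_\tau)\rangle\le g(0)-g(y(T))=-\int_0^T\langle u,\dot y\rangle.$$

Since $\nabla F(u_\tau)\rightharpoonup-\dot y$, strong monotonicity gives $u_\tau\to u$ in $L^2$. So $(y,u)$ solves (3.1), and Theorem 4.5 identifies the limit. ∎

The next corollary answers the uniqueness question of [1, 19] for tame functions and analytic Minkowski norms.

**Corollary 4.8 (Gradient flows in normed spaces).** *Equip $\mathbb R^m$ with a norm whose square is analytic, with positive definite Hessian, away from $0$. Let $g$ be tame, proper, lower semicontinuous and convex. Then exactly one locally Lipschitz gradient curve of $g$ starts from each point of $\operatorname{dom}\partial g$.*

*Proof.* The gradient flow is (3.1), with $F$ equal to half the squared dual norm. This $F$ is $C^1$, coercive and strictly convex, which suffices for Lemma 3.1(i). If $U(y(0))=0$, every solution is constant. Otherwise, right-continuity keeps $u$ for a short time in a ball where $F$ is analytic with positive definite Hessian. The remaining local arguments use $F$ only on such a ball, and continuation is as before. ∎

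## 5 Uniform convergence of the Bregman Itoh–Abe method

We now drop tameness and analyticity, and assume that $J$ is separable. Bounded variation will come from the coordinatewise dissipation (3.7). Constants in this section depend only on $F$, $A$, $E_0$ and a fixed number $\theta>0$.

### 5.1 Preliminary results

A *chain* is a finite sequence in $K$ whose moves have the form $u\mapsto u+sa_i$ and lower $F$ by at least $s^2/\theta$. The *length* of such a move is $|s|$.

**Lemma 5.1 (Finite length).** *A chain that lowers $F$ by $D$ has length at most $C\sqrt D$.*

*Proof.* For $S\subset\{1,\dots,n\}$, let $D_S$ be the decrease due to moves with index in $S$, and let $\Lambda$ be the length of the other moves. We prove by induction on $|S|$ that every chain has length

$$\ell\le C(\sqrt{D_S}+\Lambda). \tag{5.1}$$

This is trivial for $S=\emptyset$. The full index set gives the lemma.

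Let $\pi(u)\in K$ minimise $F$ over $u+\operatorname{span}\{a_i:i\in S\}$, and put $\rho(u)=\sqrt{F(u)-F(\pi(u))}$. We have $\|u-\pi(u)\|\le C\rho$ and $\nabla\rho^2=\nabla F(u)-\nabla F(\pi(u))$. Hence $\rho$ is Lipschitz on $K$. Moreover,

$$\rho^2\le\langle\nabla F(u),u-\pi(u)\rangle\le C\rho\max_{j\in S}|\langle\nabla F(u),a_j\rangle|.$$

So there is $\alpha>0$ with the following property. For each $u\in K$, some $j\in S$ satisfies $|\langle\nabla F,a_j\rangle|\ge\alpha\rho(u)$ on the segments of all chains from $u$ of length at most $\alpha\rho(u)$.

Cut the given chain into blocks. If block $k$ starts with $\rho=\rho_k$, end it with the first move that brings its length to at least $\alpha\rho_k$. Only the last block can be incomplete. Write $\ell_k,D_k,\Lambda_k$ for the quantities in (5.1) belonging to block $k$.

Omit the last move of the block, and let $\ell'$ be the length of the remaining moves with index $j$. Then $\ell'\le\alpha\rho_k$ and $\alpha\rho_k\ell'\le D_k$, so $\ell'\le\sqrt{D_k}$. The last move has length at most $\sqrt{\theta D_k}+\Lambda_k$. The induction hypothesis for $S\setminus\{j\}$ now gives

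$$\ell_k\le C(\sqrt{D_k}+\Lambda_k). \tag{5.2}$$

Moves in $S$ lower $\rho^2$ by exactly as much as they lower $F$. Let $d_k$ be the total amount by which they lower $\rho$ in block $k$. The other moves change $\rho$ by at most $C$ times their length, so $\sum_kd_k\le\rho_1+C\Lambda$.

Throughout a complete block we have $\rho\le C\ell_k$, and therefore $D_k\le C\ell_kd_k$. By (5.2), $\ell_k\le C(d_k+\Lambda_k)$. The complete blocks thus have total length at most $C(\rho_1+\Lambda)$. If there is a complete block, then $\rho_1\le\ell_1/\alpha$. Applying (5.2) to the first and last blocks proves (5.1). ∎

The Itoh–Abe error need not lie in $\operatorname{ran}A^T$, so the quadratic energy of Lemma 3.2 does not control it. We use a maximum of quadratic forms instead.

**Lemma 5.2 (Stability under bounded residuals).** *Let $x,\tilde x$ be locally Lipschitz curves such that $Ax$ and $A\tilde x$ lie in $K$ and have variation at most $\ell$. Suppose that*

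$$q(t)=r(t)-\int_0^t\big(\nabla V(\tilde x)-\nabla V(x)\big)$$

*satisfies $q_i(\tilde x_i-x_i)\ge0$ for all $i$ and $t$. Then $\sup\|q\|\le Ce^{C\ell}\sup\|r\|$.*

*Proof.* Let $R=\sup\|r\|$ and $\delta x=\tilde x-x$. Write $q=r+A^Ty$, where $y(0)=0$ and $\dot y=-BA\,\delta x$. Here $B(t)$ is the mean of $\nabla^2F$ over the segment from $Ax$ to $A\tilde x$, so $\operatorname{Var}B\le C\ell$.

Put $z=B^{-1/2}y$ and $b_i=B^{1/2}a_i$. For an index set $S$, let $d(S)$ be the dimension of $\operatorname{span}\{b_i:i\in S\}$, and let $Q_S$ project onto the orthogonal complement of this span. For a small constant $\varepsilon>0$, set $\varepsilon_0=0$ and $\varepsilon_d=\varepsilon^{m+1-d}$ for $1\le d\le m$. Define

$$\Phi=\max_S\,(1+\varepsilon_{d(S)}^2)\|Q_Sz\|^2,\qquad\text{so that}\qquad\|z\|^2\le\Phi\le2\|z\|^2.$$

Suppose $\Phi>0$, let $S$ attain the maximum, and put $d=d(S)$. Comparison with the empty set gives

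$$\|z-Q_Sz\|\le\varepsilon_d\|Q_Sz\|.$$

If $Q_Sb_i\ne0$, its norm is bounded below uniformly in $B$, and comparison with $S\cup\{i\}$ gives

$$\langle b_i,Q_Sz\rangle^2\ge\frac{\varepsilon_{d+1}^2-\varepsilon_d^2}{1+\varepsilon_{d+1}^2}\|Q_Sb_i\|^2\|Q_Sz\|^2\ge c\,\varepsilon_{d+1}^2\|Q_Sz\|^2.$$

Fix $\varepsilon$ small and then $C_0$ large. Whenever $\Phi>C_0R^2$ and $Q_Sb_i\ne0$, the number $q_i=\langle b_i,z\rangle+r_i$ has the same strict sign as $\langle b_i,Q_Sz\rangle$. Consequently $\delta x_i\langle b_i,Q_Sz\rangle\ge0$ for every $i$.

With $B$ frozen, the derivative of $\|Q_Sz\|^2$ is $-2\sum_i\delta x_i\langle b_i,Q_Sz\rangle\le0$. As a quadratic form in $y$, $\|Q_Sz\|^2$ depends smoothly on $B$. Hence $\dot\Phi\le C\|\dot B\|\Phi$ almost everywhere on $\{\Phi>C_0R^2\}$. Since $\Phi(0)=0$, the claim follows. ∎

### 5.2 Main convergence theorem

**Theorem 5.3 (Uniform convergence).** *Let Assumption 2.1 hold. There is $C=C(F,A,E_0,\theta)$ such that the following holds for every separable $J$.*

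*(i) The flow (1.1) has a global solution with $\operatorname{Var}(x;[0,\infty))\le C$, and $p$ and $Ax$ are unique. Any two solutions satisfy*

$$\sup_{t\ge0}\|p(t)-\tilde p(t)\|\le C\|p(0)-\tilde p(0)\|.$$

*(ii) Let $J$ also be $\mu$-convex, let $0<\tau_k\le\tau\le\theta\mu$, and put $t_k=\sum_{l<k}\tau_l$. The iterates of (3.6) and the flow from the same initial value satisfy*

$$\sum_k\|x^{k+1}-x^k\|_1\le C,\qquad\sup_k\|p^k-p(t_k)\|\le C\tau,\qquad\sup_k\|x^k-x(t_k)\|\le\frac{C\tau}\mu.$$

*Proof.* First let $\mu>0$. By (3.7), the points $Ax^{k,i}$ form chains, so Lemma 5.1 gives the length bound in (ii).

Divide $[t_k,t_{k+1}]$ into $n$ equal parts. Define $P$ by changing its $i$th coordinate linearly from $p_i^k$ to $p_i^{k+1}$ during the $i$th part. By separability, $\tilde x=\nabla J^*(P)$ then moves monotonically from $x^{k,i-1}$ to $x^{k,i}$. Hence $A\tilde x\in K$ and $\operatorname{Var}\tilde x\le C$.

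Each quotient in (3.6) is a value of $\partial_iV$ on the corresponding segment. Therefore, for all $t$,

$$\Big\|P(t)-p^0+\int_0^t\nabla V(\tilde x)\Big\|\le C\tau+C\tau\sum_k\|x^{k+1}-x^k\|_1\le C\tau. \tag{5.3}$$

Take constant steps tending to zero. By (5.3) and Grönwall's inequality, $(P,\tilde x)$ converges locally uniformly to a solution $(p,x)$, and $\operatorname{Var}x\le C$ by lower semicontinuity.

Each $\partial j_i$ is monotone, so Lemma 5.2 applies to $q=P-p$ and gives the second bound in (ii). The third follows because $\nabla J^*$ is $1/\mu$-Lipschitz. Applying Lemma 5.2 to two flows, with $r=\tilde p(0)-p(0)$, gives (i) for $\mu>0$.

For general separable $J$, apply this to $J+\frac\mu2\|\cdot\|^2$ with initial value $p^0+\mu x^0$, and let $\mu\to0$. Helly's selection theorem and closedness of $\partial J$ give solutions satisfying the bounds in (i). Lemma 3.2 gives uniqueness. ∎

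**Example 5.4 (Sparse SOR).** Take $V(x)=\frac12\|Ax-b\|^2$, possibly underdetermined, and $J=\frac12\|\cdot\|^2+\gamma\|\cdot\|_1$. With a constant step $\tau\le1$, the sparse SOR iterates of [3] follow the entire ISS path, including its limit, to within $C\tau$. The constant does not depend on $\gamma$. Coordinatewise steps $\tau d_i$ are covered by replacing $j_i$ with $j_i/d_i$.

## 6 Sensitivity for general Bregman functions

We now show that separability cannot be removed from Theorem 5.3(i). Let $A=I$. Define $\mathcal L(T,\mu)$ as the supremum of

$$\frac{\|p(t)-\tilde p(t)\|}{\|p(0)-\tilde p(0)\|}$$

over $t\le T$, all $\mu$-convex $J$, and all distinct initial values allowed by Assumption 2.1.

**Theorem 6.1 (Sharp sensitivity).** *Let Assumption 2.1 hold with $A=I$. For all $T,\mu>0$,*

$$\log\mathcal L(T,\mu)\le C(T/\mu)^{1/3}+C.$$

*If $n\ge3$ and some level set $\{V=E\}$ with $\min V<E<E_0$ is not an ellipsoid, then also*

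$$\log\mathcal L(T,\mu)\ge c(T/\mu)^{1/3}-C.$$

*The constants depend only on $V$ and $E_0$.*

*Proof.* The difference of two solutions satisfies $\delta\dot p=-B\delta x$, where $B(t)$ is the mean of $\nabla^2V$ over the segment between them. Let $G(t)$ be the average of $B^{-1}$ over $[t,t+s]$ against a rescaled smooth bump function. By (3.2) with $a=b$,

$$\|G-B^{-1}\|^2+s^2\|\dot G\|^2\le C\Delta_s.$$

Using $\langle\delta x,\delta p\rangle\ge\mu\|\delta x\|^2$ and Young's inequality, we obtain

$$\frac d{dt}\langle G\delta p,\delta p\rangle\le C\Big(\frac{\sqrt{\Delta_s}}s+\frac{\Delta_s}\mu\Big)\|\delta p\|^2.$$

By (3.4), the bracket has integral at most $C(\sqrt{T/s}+s/\mu)$ over $[0,T]$. The choice $s=T^{1/3}\mu^{2/3}$ gives the upper bound. The lower bound is proved in Appendix A. ∎

## 7 Conclusion

For analytic data terms satisfying Assumption 2.1 and tame Bregman functions, the ISS flow defines a unique subgradient path, which is the limit of Bregman iterations. For separable, strongly convex Bregman functions, the Itoh–Abe method with steps $O(\mu)$ follows the flow to first order for all time.

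We have not obtained a rate in Corollary 4.7, and Theorem 4.5 does not exclude breakpoints that accumulate from the left. The constants in Theorem 5.3 depend on $A$ and may grow quickly with the dimension. Non-smooth and non-convex objectives are outside the scope of these results.

## Appendix A. Lower bound in Theorem 6.1

We prescribe two curves and then find a Bregman function for which both are trajectories. Notation is local to this appendix.

*Coordinates.* Near a point of the given level set, make an affine change of variables and subtract a constant from $V$. We can arrange that $x=(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R$, $V(0)=0$ and $\nabla V(0)=(0,1)$, and that $\{V=v\}$ is the graph $\eta=-h(\xi,v)$, with

$$h(\xi,0)=\tfrac12\|\xi\|^2+\tfrac16H[\xi,\xi,\xi]+O(\|\xi\|^4).$$

This change affects $\mu$ and $\mathcal L$ only by constant factors. Put $N=\nabla V/\partial_\eta V=(\nabla_\xi h,1)$.

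The Maschke–Pick–Berwald theorem [18, Chapter II, §4] says that a connected nondegenerate hypersurface of dimension at least two with vanishing Pick form lies in a quadric. At the origin, the Pick form is a nonzero multiple of the trace-free part of $H$. We can therefore choose the point so that $H[\xi,\xi,\xi]/\|\xi\|^2$ is not linear. It is then not linear on some plane.

Let $e(\vartheta)$ parametrise the unit circle of that plane, and let $\nu=e'$. The function $H[e,e,e]$ has a nonzero third harmonic. So does $H[e,\nu,\nu]$, because their sum is linear in $e$. Choose a pure third harmonic $\beta(\vartheta)$ such that $-\beta H[e,\nu,\nu]$ has mean $4$. Since $\beta e$ has mean zero, it has a periodic primitive $\Gamma$.

*The first curve and a growing perturbation.* Fix a small $T_0>0$. For $0<\varepsilon\le T_0^2$ and $t\in[0,T_0]$, put

$$\omega=T_0/\varepsilon^2,\qquad\xi(t)=\varepsilon\Gamma(\omega t),\qquad x_0=(\xi,-h(\xi,-t)),\qquad G=\nabla_\xi^2h(\xi,-t)^{-1}.$$

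Let $q=\rho(t)\nu(\omega t)$, where $\rho(0)=1$ and $\rho>0$ is determined by

$$\langle G\dot q,q\rangle=-\varepsilon\omega\langle Gq,q\rangle=:-2M.$$

Then $\langle\dot\xi,q\rangle=0$ and $\|\dot q\|\le C\omega\|q\|$. Since $\varepsilon\omega\ge1/T_0$,

$$\frac{\dot M}M=\frac{\langle\dot G\nu,\nu\rangle}{\langle G\nu,\nu\rangle}-2\varepsilon\omega=\varepsilon\omega\big(-\beta H[e,\nu,\nu]-2+O(T_0)\big).$$

Integrating, we find for small $T_0$ that

$$\|q(T_0/2)\|\ge c\exp\big(T_0^2/(4\varepsilon)\big). \tag{A.1}$$

*The second curve.* For $\sigma>0$ small depending on $\varepsilon$, the implicit function theorem gives $x_1(t)$ with

$$N(x_1)=N(x_0)-\sigma(\dot q,0),\qquad\langle x_1-x_0,N(x_1)\rangle=-\sigma^2\dot M.$$

We have $x_1-x_0=\sigma d+O_\varepsilon(\sigma^2)$ in $C^1$, where $d\perp N(x_0)$ has $\xi$-component $-G\dot q$. Define

$$p_0=-\int_0^tN(x_0),\qquad p_1=p_0+\sigma(q,0),$$

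$$f_0=\int_0^t\langle x_0,\dot p_0\rangle,\qquad f_1=f_0+\sigma\langle\xi,q\rangle+\sigma^2M.$$

Then $\dot p_a=-N(x_a)$ and $\dot f_a=\langle x_a,\dot p_a\rangle$ for $a=0,1$.

*Interpolation.* Put $R_{ab}(t,s)=f_a(t)-f_b(s)-\langle x_b(s),p_a(t)-p_b(s)\rangle$. We have $V(x_0(t))=-t$. Since $\varepsilon^2\omega=T_0$, we also have $\|x_0(r)-x_0(s)\|^2\le CT_0|r-s|$. Hence

$$R_{00}(t,s)=\int_s^t\langle x_0(s)-x_0(r),N(x_0(r))\rangle\,dr=\int_s^t(1+O(T_0))(r-s)\,dr\ge\frac{(t-s)^2}3.$$

The corresponding integral for $x_1$ gives $R_{11}=R_{00}+O_\varepsilon(\sigma)(t-s)^2$. At equal times,

$$R_{10}(s,s)=\sigma^2M,\qquad R_{01}(s,s)=\langle\delta x,\delta p\rangle-\sigma^2M=\sigma^2M+O_\varepsilon(\sigma^3).$$

In general,

$$R_{ab}(t,s)=R_{ab}(s,s)+R_{aa}(t,s)+\langle x_a(s)-x_b(s),p_a(t)-p_a(s)\rangle.$$

The last term is $O_\varepsilon(\sigma^2|t-s|+\sigma(t-s)^2)$, because $d\perp N(x_0)$. For small $\sigma$ we conclude that

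$$R_{ab}(t,s)\ge\tfrac14\big((t-s)^2+|a-b|\sigma^2M(s)\big).$$

Moreover, $\|\dot x_a\|\le C/\varepsilon$ and $\|d\|^2\le C\omega^2\|q\|^2\le C\varepsilon^{-3}M$. Thus $R_{ab}(t,s)\ge\frac\mu2\|x_a(t)-x_b(s)\|^2$ with $\mu=c\varepsilon^3$.

Now define the $\mu$-convex function

$$J(x)=\max_{b,s}\Big\{\langle p_b(s),x\rangle-f_b(s)+\frac\mu2\|x-x_b(s)\|^2\Big\}.$$

By the last inequality, the maximum at $x=x_a(t)$ is attained at $(b,s)=(a,t)$. Hence $p_a(t)\in\partial J(x_a(t))$.

*Amplification.* In the time variables $\int_0^tdr/\partial_\eta V(x_a(r))=(1+O(T_0))t$, both curves solve (1.1). They start at distance $\sigma$. Their traces are uniformly Lipschitz graphs over the last coordinate, which equals $-t$. So $p_0(T_0/2)$ has distance at least $c\sigma\|q(T_0/2)\|$ from the whole trace of $p_1$.

By (A.1), $\mathcal L(T_0,c\varepsilon^3)\ge c\,e^{c/\varepsilon}$. Scaling $J$, $p$ and $t$ by a common factor shows that $\mathcal L$ depends only on $T/\mu$. This proves the lower bound for large $T/\mu$, and $\mathcal L\ge1$ covers the remaining values. ∎
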